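\documentclass[amsthm]{autart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Linf}{L^\infty}
\newcommand{\Ltwo}{L^2}
\newcommand{\Lipk}{\mathrm{Lip}_K}
\newcommand{\Kt}{\widetilde K}
\newcommand{\eps}{\varepsilon}

\usepackage[hidelinks,bookmarks=false]{hyperref}

\allowdisplaybreaks
\begin{document}

\begin{frontmatter}

\title{Truncated Volterra Feedback for a Nonlinear Hyperbolic PDE Class:
Local Sup-Norm Stability by a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Krstic proved that a transport PDE with a Volterra nonlinearity, starting at
second order and with kernels of at most factorial-times-geometric growth, is
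locally stable in the sup-norm under truncations of its backstepping controller.
We give a short proof of this theorem, from the same bound on the controller
kernels and for the same ball of initial conditions. In the mild formulation we
replace the integral of the nonlinearity by an increment of the backstepping
operator. The resulting map is a contraction with factor $1/2$, in the unweighted
sup-norm and on the whole time axis. One fixed point therefore gives global
existence and stability together, and decay is read off the same equation. No
inverse transformation, local existence theory, or continuation of solutions is
needed. The original condition on the truncation residual turns out to be
unnecessary, and on the same ball the untruncated controller brings the state to
zero in unit time.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper gives a new proof of the main theorem of~\cite{PartI}. That theorem
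concerns a nonlinear transport equation whose exact linearizing controller is an
infinite Volterra series. It says that, if the series is cut off at a suitable
finite order and the initial state is small enough in $\Linf$, then the closed
loop has a unique global solution, which obeys explicit bounds and converges to
zero.

\subsection*{Previous results on Volterra feedback and its truncation}

Backstepping by Volterra series is due to Vazquez and Krstic~\cite{VK1,VK2}, who
treated parabolic plants. Krstic~\cite{Exact} carried it over to the hyperbolic
class studied here. He constructed and bounded the kernels of a transformation
$w=u-K[u]$ to pure transport, inverted it by solving $u=w+K[u]$ with a
contraction, and obtained local exponential stability in $\Ltwo$. For ODEs,
linearization up to terms of higher order was studied by Krener~\cite{Krener}.

Truncation, analyzed in~\cite{PartI}, leaves a state-dependent residual at the
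boundary of the transport equation. The proof given there constructs a solution of
the plant for a short time, extends it to a maximal interval, estimates it in the
variable $w$, returns to $u$ through a sup-norm inverse obtained from a second
contraction, and applies a continuation criterion. Thirteen lemmas and a corollary
prepare this argument. The sequel~\cite{PartII} follows the same plan for a
neural approximation of the controller, with a simpler, geometric decay envelope.
An adaptive design is analyzed in $\Ltwo$ in~\cite{Adaptive}.

The idea of applying the contraction principle to a transformed equation, in place
of Duhamel's formula, comes from the normal form method for dispersive
PDEs~\cite{Shatah}; see Babin, Ilyin and Titi~\cite{BIT}, Guo, Kwon and
Oh~\cite{GKO}, and especially Oh and Wang~\cite{OW}. We borrow that idea, but use
none of the results of those papers.

\subsection*{Results of this paper}

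We prove \cite[Theorem~1]{PartI} in full, from two observations.

The first is that, along a solution, $K[u]$ is an antiderivative of the plant
nonlinearity $F[u]$ on every characteristic. The integral of $F[u]$ in the mild
formulation can thus be replaced by a difference of two values of $K[u]$. This
removes $F$, whose Lipschitz constant is not assumed small and limits the time
step in~\cite{PartI}. What remains is a space-time version of the equation
$u=w+K[u]$, with the boundary residual included.

The second concerns the radius. The theorem is stated on a ball of radius $r_0$ on
which $K$ has a Lipschitz constant $L<1$. The new equation contains $K$ twice, and
$2L$ may exceed one. But the admissible initial conditions leave room to work at
the radius $(1-L)r_0$. Since $K$ has no linear term, its Lipschitz constant there
is at most
\[
L(1-L)\le\tfrac14 .
\]
The new equation is therefore solved for all time by one contraction with factor
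$1/2$, whatever the truncation order.

Two lemmas are needed. One is a Cauchy--Schwarz estimate for Volterra series. The
other is the antiderivative property for nonsmooth states, which~\cite{PartI}
takes from~\cite{Exact} and which is proved here. The only imported estimate is
the kernel bound that defines the constants in the statement. As by-products, the
residual condition of~\cite{PartI} is removed and the untruncated controller is
covered, both on the original ball of initial conditions. The secondary $\Ltwo$
theorem of~\cite{PartI} is not treated.

\paragraph*{\normalfont\em Organization of the paper.}
Section~\ref{sec:problem} describes the closed loop and
Section~\ref{sec:mainresult} states the theorem. The two lemmas occupy
Sections~\ref{sec:bounds} and~\ref{sec:char}, and the proof is in
Section~\ref{sec:mainproof}. Conclusions are drawn in
Section~\ref{sec:conclusions}. The appendix writes out the kernel recursion.

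\paragraph*{\normalfont\em Terminology.}
The norms of $\Ltwo(0,1)$ and $\Linf(0,1)$ are $\|\cdot\|_2$ and
$\|\cdot\|_\infty$. We put $Q:=[0,1]\times[0,\infty)$,
$Q_\tau:=[0,1]\times[0,\tau]$ and $Q_\infty:=Q$, and write $\|\cdot\|_{Q_\tau}$
for the supremum over all points of $Q_\tau$. Functions are Borel measurable,
$u(t)$ means $u(\cdot,t)$, and spatial operators act at each fixed~$t$. A
\emph{characteristic} is a segment $x+t=\mathrm{const}$ in $Q$, and its
\emph{foot} is its earliest point. For $\xi\in\R^n$ and $s\in\R$, the vector
$\xi-s$ has entries $\xi_i-s$.

\section{Problem formulation and standing results}\label{sec:problem}

\subsection{Plant and feedback}

Let $T_n(x):=\{\xi\in\R^n:0\le\xi_n\le\dots\le\xi_1\le x\}$. A kernel $h(x,\xi)$,
with $x\in[0,1]$ and $\xi\in T_n(x)$, defines a Volterra term and its derivative
in the direction $g$:
\begin{align*}
V_h[v](x)&:=\int_{T_n(x)}h(x,\xi)\prod_{i=1}^n v(\xi_i)\,d\xi,\\
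(V_h'[v]g)(x)&:=\sum_{j=1}^n\int_{T_n(x)}h(x,\xi)\,g(\xi_j)
 \prod_{i\ne j}v(\xi_i)\,d\xi .
\end{align*}
With $F:=\sum_{n\ge2}V_{f_n}$, the plant is
\begin{equation}
\begin{gathered}
u_t=u_x+F[u],\qquad x\in[0,1),\ t\ge0,\\
u(1,t)=U(t),\qquad u(x,0)=u_0(x).
\end{gathered}
\label{eq:plant}
\end{equation}
The backstepping operator of~\cite{Exact} is $K:=\sum_{n\ge2}V_{k_n}$, and we
write $K':=\sum_{n\ge2}V'_{k_n}$. Its kernels are defined recursively by
\begin{equation}
k_n(x,\xi)=-\int_0^{\xi_n}(f_n-b_n)(x-\sigma,\xi-\sigma)\,d\sigma,
\label{eq:kn}
\end{equation}
where $b_n$ is the kernel of order $n$ of $K'[v]F[v]$:
\begin{equation}
V_{b_n}[v]=\sum_{\substack{p,m\ge2\\ p+m=n+1}}V'_{k_p}[v]\,V_{f_m}[v].
\label{eq:bn}
\end{equation}
Appendix~\ref{app:kn} gives $b_n$ explicitly.

\subsection{Standing assumption and imported bound}

\begin{assumption}[Plant kernels]\label{ass:f}
For some $D_f,\rho_f>0$, and all $n\ge2$, $x\in[0,1]$ and $\xi\in T_n(x)$,
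\[
|f_n(x,\xi)|\le n!\,D_f\,\rho_f^{1-n}.
\]
\end{assumption}

The theorem of~\cite{PartI} is phrased in terms of positive constants
$D_K,C_K,\Upsilon_K$ such that, for $n\ge2$ and $x\in[0,1]$,
\begin{equation}
\|k_n(x,\cdot)\|_{\Ltwo(T_n(x))}^2\le
n!\,D_K^2\,C_K^{2(n-1)}x^n e^{2\Upsilon_Kx}.
\label{eq:kbound}
\end{equation}
Such constants, depending only on $D_f$ and $\rho_f$, are supplied by
\cite[Theorem~1 and (41)]{Exact}, where the $f_n$ are continuous; this result is
restated as \cite[Proposition~1]{PartI}. Our proof does not use continuity, and it
applies to any constants for which \eqref{eq:kbound} holds.

\subsection{Truncated feedback and constants}

For $1\le N\le\infty$ let $K_N:=\sum_{n=2}^NV_{k_n}$ and $\Kt_N:=K-K_N$, so that
$\Kt_1=K$ and $\Kt_\infty=0$. The feedback is
\begin{equation}
U(t)=K_N[u](1,t).
\label{eq:feedback}
\end{equation}
Put $a_n:=D_Ke^{\Upsilon_K}C_K^{n-1}$ and, for $0\le r<1/C_K$,
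\begin{align*}
\Lipk(r)&:=\sum_{n\ge2}na_nr^{n-1}
 =D_Ke^{\Upsilon_K}\frac{C_Kr\,(2-C_Kr)}{(1-C_Kr)^2},\\
\eps_N(r)&:=\sum_{n>N}a_nr^n
 =\frac{D_Ke^{\Upsilon_K}}{C_K}\,\frac{(C_Kr)^{N+1}}{1-C_Kr},
\end{align*}
with $\eps_\infty:=0$. Comparing the series term by term gives, for
$\theta\in[0,1]$,
\begin{equation}
\begin{gathered}
\Lipk(\theta r)\le\theta\,\Lipk(r),\\
\eps_N(r)\le\eps_1(r)\le\tfrac12\,r\,\Lipk(r).
\end{gathered}
\label{eq:elementary}
\end{equation}
Let $r^*\in(0,1/C_K)$ solve $\Lipk(r^*)=1$, and set $\bar r:=\min(r^*,\rho_f)$.

\subsection{Mild solutions}

The characteristic through $(x,t)\in Q$ has its foot at time
$t_*:=\max(0,x+t-1)$. For functions $u,g$ on $Q$, denote the value at the foot and
the integral from the foot by
\begin{align*}
u_*(x,t)&:=u(x+t-t_*,\,t_*),\\
Jg(x,t)&:=\int_{t_*}^tg(x+t-s,\,s)\,ds .
\end{align*}
Since $t-t_*\le1$, we have $\|Jg\|_Q\le\|g\|_Q$. The value that the closed loop
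prescribes at the foot is
\[
P[u](x,t):=
\begin{cases}
u_0(x+t),&x+t\le1,\\
K_N[u](1,x+t-1),&x+t>1.
\end{cases}
\]
In this notation \cite[Definition~1]{PartI} reads as follows.

\begin{definition}[Canonical mild solution]
A function $u:Q\to\R$ in $\Linf_{\mathrm{loc}}([0,\infty);\Linf(0,1))$ is a
\emph{canonical mild solution} of \eqref{eq:plant}, \eqref{eq:feedback} if $P[u]$
and $F[u]$ are defined, $F[u]$ is bounded on each characteristic, and
\begin{equation}
u=P[u]+JF[u]\quad\text{at every point of }Q.
\label{eq:mild}
\end{equation}
\end{definition}

Evaluating \eqref{eq:mild} at the foot shows that it is equivalent to the pair of
equations $u_*=P[u]$ and $u=u_*+JF[u]$. We represent $u_0$ by a function with
$|u_0|\le\|u_0\|_\infty$ everywhere. This is no restriction: changing $u_0$ on a
null set alters a solution only on a null family of characteristics, and leaves
every $u(t)\in\Linf(0,1)$ unchanged.

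\section{Main result}\label{sec:mainresult}

\begin{theorem}[Local $\Linf$ stability at every truncation order]\label{thm:main}
Let Assumption~\ref{ass:f} hold, and let $D_K,C_K,\Upsilon_K$ be constants
satisfying \eqref{eq:kbound}. Fix $r_0\in(0,\bar r)$ and $1\le N\le\infty$, and
put $L:=\Lipk(r_0)<1$. If $u_0\in\Linf(0,1)$ satisfies
\begin{equation}
\|u_0\|_\infty<r_0\,\frac{1-L}{1+L},
\label{eq:init}
\end{equation}
then \eqref{eq:plant}, \eqref{eq:feedback} has exactly one canonical mild
solution, and this solution has the following properties.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Forward invariance.)} $\|u(t)\|_\infty\le r_0$ for $t\ge0$.
\item \emph{(Stability.)} $\|u(t)\|_\infty\le(1+L)\|u_0\|_\infty$ for $t\ge0$.
\item \emph{(Practical finite-time attractivity.)} For $t\ge1$,
\[
\|u(t)\|_\infty\le\frac{\eps_N(r_0)}{1-L}.
\]
\item \emph{(Asymptotic stability.)} For $t\ge0$,
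\[
\|u(t)\|_\infty\le(1+L)\,7^{1-t}\,\|u_0\|_\infty .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{PartI}. The latter assumes in
addition that $2\le N<\infty$ and $\eps_N(r_0)<(1-L)r_0$. Its items (i) and (iii)
are the ones above. Its item (ii) is the weaker bound
\[
\|u(t)\|_\infty\le
\max\Bigl(\frac{1+L}{1-L}\|u_0\|_\infty,\ \frac{\eps_N(r_0)}{1-L}\Bigr),
\]
and its item (iv) asks for an estimate by some class-$\mathcal{KL}$ function, for
which we may take $\beta(s,t)=(1+L)7^{1-t}s$. Its closing assertions, that
$\eps_N(r_0)=O((C_Kr_0)^N)$ and that the residual terms vanish as $N\to\infty$,
follow from the formula for $\eps_N$, because $C_Kr_0<1$.

The two extreme orders are also of interest. For $N=\infty$, item (iii) gives
$u(t)=0$ for $t\ge1$. This is a local $\Linf$ theorem for the infinite-series
feedback, a case left open in the conclusions of~\cite{PartI}. For $N=1$ the input
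is zero, so initial states in the ball \eqref{eq:init} decay even without control.
On this ball the benefit of a higher order lies in the residual (iii) and in the
order of convergence in \eqref{eq:recursion} below. The theorem does not address
how the true region of attraction depends on $N$.

\section{Bounds on the Volterra operators}\label{sec:bounds}

The first lemma uses Cauchy--Schwarz and symmetrization as in
\cite[Lemma~1]{PartI}. We measure the arguments in $\Ltwo$, because the $\Ltwo$
norm of a mild solution is continuous in time, which will help with uniqueness.
Since $\|\cdot\|_2\le\|\cdot\|_\infty$, the bounds apply on sup-norm balls too.

\begin{lemma}[Operator bounds]\label{lem:bounds}
Let Assumption~\ref{ass:f} and \eqref{eq:kbound} hold, and let
$\|v\|_2,\|\bar v\|_2\le r<\bar r$ and $g\in\Ltwo(0,1)$. For $1\le N\le\infty$,
and at every point of $[0,1]$,
\begin{align*}
|\Kt_N[v]|&\le\eps_N(r),\\
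|\Kt_N[v]-\Kt_N[\bar v]|&\le\Lipk(r)\,\|v-\bar v\|_2,\\
|K'[v]g|&\le\Lipk(r)\,\|g\|_2 .
\end{align*}
The first two bounds cover $K=\Kt_1$. They also hold for $F$, with other finite
constants depending on $r$.
\end{lemma}

\begin{proof}
Suppose $\|h(x,\cdot)\|_{\Ltwo(T_n(x))}\le a\sqrt{n!}$, and write
$v^{\otimes n}(\xi):=\prod_iv(\xi_i)$. The functions $v^{\otimes n}$,
$v^{\otimes n}-\bar v^{\otimes n}$ and $\sum_jg(\xi_j)\prod_{i\ne j}v(\xi_i)$ have
norms in $\Ltwo([0,1]^n)$ at most
\begin{equation}
r^n,\qquad nr^{n-1}\|v-\bar v\|_2,\qquad nr^{n-1}\|g\|_2,
\label{eq:three}
\end{equation}
the second by changing one factor at a time. All three are symmetric, so on
$T_n(x)\subseteq T_n(1)$ these bounds may be divided by $\sqrt{n!}$. By
Cauchy--Schwarz, $|V_h[v]|$, $|V_h[v]-V_h[\bar v]|$ and $|V_h'[v]g|$ are at most
$a$ times the respective quantities \eqref{eq:three}. For $h=k_n$ we may take
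$a=a_n$, by \eqref{eq:kbound}. For $h=f_n$ we may take $a=D_f\rho_f^{1-n}$, since
$T_n(x)$ has volume at most $1/n!$. Now sum over $n$, using
$r<\min(1/C_K,\rho_f)$.
\end{proof}

\section{The operator $K$ along characteristics}\label{sec:char}

The relation $u=u_*+Jg$ is the integrated form of $u_t-u_x=g$. The next lemma
computes the same derivative of $K[u]$. For $g=F[u]$ it is the matching condition
\cite[(17)]{Exact} in integrated form. A related differential formula for finite
series, with forcing, appears in \cite[Lemma~5]{Adaptive}.

\begin{lemma}[Chain rule]\label{lem:chain}
Let Assumption~\ref{ass:f} and \eqref{eq:kbound} hold, and let $0<\tau\le\infty$.
Let $u,g$ be bounded on $Q_\tau$, with $u=u_*+Jg$ and $\|u(t)\|_2\le r<\bar r$ for
all $t$. Then, on $Q_\tau$,
\begin{equation}
K[u]-K[u]_*=J\bigl(F[u]+K'[u](g-F[u])\bigr).
\label{eq:chain}
\end{equation}
\end{lemma}

\begin{proof}
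Fix $n\ge2$ and $(x,t)\in Q_\tau$. Put $c:=x+t$ and
$Z:=\{z\in\R^n:t_*\le z_n\le\dots\le z_1\le c\}$. For $z\in Z$ and $s\in[t_*,t]$
define
\[
\phi_z(s):=k_n(c-s,z-s)\prod_{i=1}^nu(z_i-s,s)\quad\text{if }s\le z_n,
\]
and $\phi_z(s):=0$ if $s>z_n$. The substitution $\xi=z-s$ gives
\[
\int_Z\phi_z(s)\,dz=V_{k_n}[u](c-s,s).
\]
Each factor $u(z_i-s,s)$ is Lipschitz in $s$, with derivative $g(z_i-s,s)$ almost
everywhere. By \eqref{eq:kn},
\[
k_n(c-s,z-s)=-\int_s^{z_n}(f_n-b_n)(c-\sigma,z-\sigma)\,d\sigma .
\]
This factor is Lipschitz too, has derivative $(f_n-b_n)(c-s,z-s)$ almost
everywhere, and vanishes at $s=z_n$. Hence $\phi_z$ is Lipschitz on all of
$[t_*,t]$. Compute $\phi_z'$ by the product rule and integrate over $s\in[t_*,t]$
and $z\in Z$. The integrand is bounded, so Fubini's theorem and the same
substitution give, at $(x,t)$,
\[
V_{k_n}[u]-V_{k_n}[u]_*=J\bigl(V_{f_n}[u]-V_{b_n}[u]+V'_{k_n}[u]g\bigr).
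\]
Sum over $n$. By \eqref{eq:bn}, $\sum_nV_{b_n}[u]=K'[u]F[u]$, which gives
\eqref{eq:chain}. All series converge absolutely and uniformly by the termwise
bounds in the proof of Lemma~\ref{lem:bounds}; in the double series,
$|V'_{k_p}[u]V_{f_m}[u]|\le pa_pr^{p-1}D_f\rho_f^{1-m}r^m$.
\end{proof}

\section{Proof of the main theorem}\label{sec:mainproof}

Replace $JF[u]$ in \eqref{eq:mild} by $K[u]-K[u]_*$. This defines the map
\begin{equation}
\Gamma u:=P[u]+K[u]-K[u]_* .
\label{eq:Gamma}
\end{equation}
Written out, for $x+t\le1$,
\begin{equation}
\Gamma u(x,t)=u_0(x+t)+K[u](x,t)-K[u](x+t,0),
\label{eq:Gamma_a}
\end{equation}
and for $x+t>1$,
\begin{equation}
\Gamma u(x,t)=K[u](x,t)-\Kt_N[u](1,x+t-1).
\label{eq:Gamma_b}
\end{equation}
Put $R:=(1+L)\|u_0\|_\infty$, $\rho:=(1-L)r_0$ and $\lambda:=\Lipk(\rho)$.
Condition \eqref{eq:init} says that $R<\rho$, and \eqref{eq:elementary} gives
\begin{equation}
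\begin{gathered}
\lambda\le L(1-L)\le\tfrac14,\\
\eps_N(r)\le\eps_1(r)\le\tfrac12\lambda r\qquad(0\le r\le\rho).
\end{gathered}
\label{eq:small}
\end{equation}

\subsection*{Step 1: The contraction.}

Let $X$ be the complete metric space of functions on $Q$ with $\|u\|_Q\le R$. For
$u\in X$, each of the two Volterra terms in \eqref{eq:Gamma_a} or
\eqref{eq:Gamma_b} is at most $\lambda R/2$ in absolute value, by
Lemma~\ref{lem:bounds} and \eqref{eq:small}. Therefore
\[
\|\Gamma u\|_Q\le\|u_0\|_\infty+\lambda R
\le\bigl(1+L(1-L^2)\bigr)\|u_0\|_\infty\le R .
\]
Each of the two terms is also $\lambda$-Lipschitz, and involves no time later than
$t$. Hence, for $0<\tau\le\infty$,
\begin{equation}
\|\Gamma u-\Gamma v\|_{Q_\tau}\le\tfrac12\,\|u-v\|_{Q_\tau}
\label{eq:contraction}
\end{equation}
whenever $u,v$ are bounded on $Q_\tau$ and $\|u(t)\|_2,\|v(t)\|_2\le\rho$ there.
In particular $\Gamma$ is a contraction of $X$. The iterates $u^0:=0$,
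$u^{j+1}:=\Gamma u^j$ converge uniformly on $Q$ to a fixed point $u\in X$. Since
$R<r_0$, membership in $X$ gives (i) and (ii).

\subsection*{Step 2: The fixed point is a mild solution.}

Evaluating \eqref{eq:Gamma} at the foot gives $u_*=P[u]$. It remains to show that
$u=u_*+JF[u]$. Define bounded functions $g^0:=0$ and
\[
g^{j+1}:=F[u^j]+K'[u^j]\bigl(g^j-F[u^j]\bigr).
\]
The difference $u^{j+1}-K[u^j]$ is constant on each characteristic, so
Lemma~\ref{lem:chain} and induction give
\begin{equation}
u^j=u^j_*+Jg^j,\qquad j\ge0.
\label{eq:iterates}
\end{equation}
By Lemma~\ref{lem:bounds} and $\lambda\le1/4$,
\[
\|g^{j+1}-F[u]\|_Q\le\tfrac14\|g^j-F[u]\|_Q+\tfrac54\|F[u^j]-F[u]\|_Q .
\]
The last term tends to zero, because $F$ is Lipschitz on $X$. Hence $g^j\to F[u]$
uniformly, and the limit of \eqref{eq:iterates} is $u=u_*+JF[u]$.

\subsection*{Step 3: Attractivity and decay.}

For integers $\ell\ge0$ let $Y_\ell:=\sup_{t\ge\ell}\|u(t)\|_\infty\le R$, as
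in~\cite{PartI,PartII}. If $t\ge\ell+1$ and $x>0$, then $u(x,t)$ is given by
\eqref{eq:Gamma_b}, with $x+t-1\ge\ell$. Lemma~\ref{lem:bounds} yields
$Y_{\ell+1}\le\eps_1(Y_{\ell+1})+\eps_N(Y_\ell)$. By \eqref{eq:small},
\begin{equation}
\bigl(1-\tfrac12\lambda\bigr)Y_{\ell+1}\le\eps_N(Y_\ell)
\le\tfrac12\lambda\,Y_\ell .
\label{eq:recursion}
\end{equation}
The first inequality, with $\ell=0$, $\lambda/2\le L$ and $Y_0\le r_0$, gives
(iii). Since $\lambda\le1/4$, the two together give $Y_{\ell+1}\le Y_\ell/7$. Thus
$\|u(t)\|_\infty\le7^{-\lfloor t\rfloor}R\le7^{1-t}R$, which is (iv).

\subsection*{Step 4: Uniqueness.}

Let $v$ be any canonical mild solution; it is not assumed to be small. By
\eqref{eq:mild}, $v$ is continuous on each characteristic. An essential bound for
$v$ on a finite strip therefore holds, within that strip, at every point of almost
every characteristic. By dominated convergence,
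\[
\|v(t)\|_2^2=\int_t^{t+1}v(z-t,t)^2\,dz
\]
is continuous in $t$. Also $\|v(0)\|_2<\rho$.

Take any finite $\tau>0$ such that $\|v(t)\|_2\le\rho$ on $[0,\tau]$. By
Lemma~\ref{lem:bounds} and \eqref{eq:mild}, $F[v]$ and $v$ are bounded on
$Q_\tau$. Lemma~\ref{lem:chain} with $g=F[v]$ gives $JF[v]=K[v]-K[v]_*$, that is,
$v=\Gamma v$ on $Q_\tau$. By \eqref{eq:contraction}, $v=u$ on $Q_\tau$, and so
$\|v(\tau)\|_2\le R<\rho$. Consequently there is no first time at which
$\|v(t)\|_2=\rho$. Every finite $\tau$ is then admissible, and $v=u$ on $Q$. \qed

\section{Conclusions}\label{sec:conclusions}

Under Assumption~\ref{ass:f} and the kernel bound \eqref{eq:kbound}, and for
initial states in the ball \eqref{eq:init}, the closed-loop trajectory is the
fixed point of one contraction on $[0,1]\times[0,\infty)$. The radius of the
invariant ball is the stability estimate. The fixed-point equation for $x+t>1$
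gives both attractivity and decay, and since \eqref{eq:recursion} implies
$Y_{\ell+1}=O(Y_\ell^{N+1})$ for finite $N$, it also retains the superexponential
convergence noted in~\cite{PartI}.

Smallness enters only through \eqref{eq:small}, which does not distinguish between
truncation orders. Showing that higher orders enlarge the region of attraction
would require estimates outside the ball \eqref{eq:init}, and is not attempted
here.

\appendix

\section{Construction of the controller kernels}\label{app:kn}

With $\xi_0:=x$, the coupling kernel in \eqref{eq:kn} is
\begin{multline}
b_n(x,\xi)=\sum_{\substack{p,m\ge2\\p+m=n+1}}\ \sum_{j=1}^p\ \sum_I
\int_{\xi_j}^{\xi_{j-1}}f_m(s,\xi_{I^c})\\
\times k_p(x,\xi_1,\dots,\xi_{j-1},s,\xi_I)\,ds .
\label{eq:bn_explicit}
\end{multline}
Here $I$ runs over the subsets of $\{j,\dots,n\}$ with $p-j$ elements, $I^c$ is
its complement in that set, and $\xi_I,\xi_{I^c}$ keep their original order. In
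particular $b_2=0$. As $b_n$ involves only $k_2,\dots,k_{n-1}$, induction shows
that each $b_n$ and each $k_n$ is bounded and measurable.

To verify \eqref{eq:bn}, take the $j$th term of $V'_{k_p}[v]V_{f_m}[v]$ and call
its $j$th integration variable $s$. Each of the other $n$ variables carries one
factor $v$. Of these, $j-1$ lie above $s$. The rest lie below $s$ and form two
decreasing chains, one of length $p-j$ belonging to $k_p$ and one of length $m$
belonging to $f_m$. Relabel all $n$ variables in decreasing order. Up to a null
set, the domain splits according to the set $I$ of positions taken by the first
chain, and $s$ ranges over $[\xi_j,\xi_{j-1}]$. Fubini's theorem gives
\eqref{eq:bn_explicit}.

The kernel $b_n$ is the term written $\sum_mB_n^m[k_{n-m+1},f_m]$
in~\cite{Exact,PartI}, with $k_1=0$. The sum over $I$ spells out the permutation
operator of those papers, which we read as acting on the arguments of both
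factors, as the defining condition \cite[(17)]{Exact} requires.

\begin{thebibliography}{99}

\bibitem{BIT}
A.~V. Babin, A.~A. Ilyin, and E.~S. Titi.
On the regularization mechanism for the periodic Korteweg--de Vries equation.
\emph{Comm. Pure Appl. Math.}, 64:591--648, 2011.

\bibitem{GKO}
Z.~Guo, S.~Kwon, and T.~Oh.
Poincar\'e--Dulac normal form reduction for unconditional well-posedness of the
periodic cubic NLS.
\emph{Comm. Math. Phys.}, 322:19--48, 2013.

\bibitem{Krener}
A.~J. Krener.
Approximate linearization by state feedback and coordinate change.
\emph{Systems \& Control Letters}, 5:181--185, 1984.

\bibitem{Adaptive}
M.~Krstic.
Adaptive and neural operator control of nonlinear Volterra hyperbolic PDEs.
arXiv:2607.06425, 2026.

\bibitem{PartI}
M.~Krstic.
Approximate feedback linearization for a nonlinear hyperbolic PDE class ---
Part~I: Volterra truncation.
arXiv:2607.04361, 2026.

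\bibitem{PartII}
M.~Krstic.
Approximate feedback linearization for a nonlinear hyperbolic PDE class ---
Part~II: Neural operator.
arXiv:2607.04362, 2026.

\bibitem{Exact}
M.~Krstic.
Feedback linearization of hyperbolic PDEs with Volterra nonlinearities.
arXiv:2604.27400, 2026.

\bibitem{OW}
T.~Oh and Y.~Wang.
Normal form approach to the one-dimensional periodic cubic nonlinear
Schr\"odinger equation in almost critical Fourier--Lebesgue spaces.
arXiv:1811.04868, 2018.

\bibitem{Shatah}
J.~Shatah.
Normal forms and quadratic nonlinear Klein--Gordon equations.
\emph{Comm. Pure Appl. Math.}, 38:685--696, 1985.

\bibitem{VK1}
R.~Vazquez and M.~Krstic.
Control of 1-D parabolic PDEs with Volterra nonlinearities, Part~I: Design.
\emph{Automatica}, 44:2778--2790, 2008.

\bibitem{VK2}
R.~Vazquez and M.~Krstic.
Control of 1-D parabolic PDEs with Volterra nonlinearities, Part~II: Analysis.
\emph{Automatica}, 44:2791--2803, 2008.

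\end{thebibliography}

\end{document}
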